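# The bias of factorised Zig-Zag generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative model based on the Zig-Zag process has a cheap variant, intended for high dimensions, which treats the components of the velocity as independent given the position. We study what this variant generates when it is trained and simulated perfectly. It is biased. Near the Gaussian base distribution, it reproduces a perturbation to first order only if the perturbation is additive, and it damps a fine feature of $n$ coordinates by the factor $2^{1-n}$. At any fixed refreshment rate, the total variation error can tend to one with the dimension, even for smooth, strongly log-concave data. We then show that refreshment removes the bias, and we find the rate. For refreshment rate $\lambda\ge1$ and data with relative Fisher information at most $I_0$, the worst-case bias in total variation is of order $\min(1,\sqrt{I_0}/\lambda)$. The constants are universal and hold in every dimension $d\ge2$.

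## 1 Introduction

Score-based models generate data by reversing a diffusion that turns the data distribution $\mu_\star$ into noise (Song et al., 2021). Bertazzi et al. (2024) showed that a piecewise deterministic Markov process can play the same role. One of their models uses the Zig-Zag process (ZZP) of Bierkens, Fearnhead and Roberts (2019), whose time reversal flips the velocity components at rates determined by $p_t(v_i\mid x,v_{-i})$. Their loss for these conditional laws takes $d+1$ network evaluations per datum. They therefore also propose, in their Appendix D.1, the approximation

$$p_t(v_i\mid x,v_{-i})\approx p_t(v_i\mid x),\tag{1}$$

which takes a single evaluation. We call the result the *factorised model*. It is the model behind their experiment on images.

In this work we ask how far the output of the factorised model is from the data. To our knowledge, the only available guarantee is Theorem 1 of Bertazzi et al. (2024). It assumes that each backward rate has expected error at most $M_0$, and gives an error term $4M_0Td$ over a horizon $T$. The error caused by (1) enters $M_0$, is not reduced by training, and has not been estimated.

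Three lines of work are related. Kac flows (Duong et al., 2025, 2026) use finite-speed noise and learn the conditional mean velocity, but sample with an ordinary differential equation and so never need (1). In discrete diffusion models, updating coordinates in parallel causes a factorisation error that is controlled by the total correlation or its dual (Lavenant and Zanella, 2025; Chen and Wang, 2026; Wainwright, 2026). That error vanishes with the step size, whereas the one studied here is present in continuous time. Finally, Conforti et al. (2025) analyse diffusion models under finite relative Fisher information, which turns out to be the right condition here too.

This paper establishes the following.

1) We compute the output of the factorised model to first order around the base distribution. We identify the perturbations that it reproduces and obtain the damping factor $2^{1-n}$; see Theorem 1. It follows that the model can fail completely in high dimensions; see Corollary 1.

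2) For data that need not be close to the base distribution, we bound the bias by $41\sqrt{I}/\lambda$, where $I$ is the relative Fisher information. The bound has no other dependence on the dimension and none on the horizon; see Theorem 2.

3) We show that this order is attained for every $d\ge2$, every $\lambda\ge1$ and every horizon; see Theorem 3.

## 2 The factorised Zig-Zag model

### 2.1 The Zig-Zag process and its time reversal

Let $\pi$ be the standard Gaussian law on $\mathbb R^d$, let $\nu$ be uniform on $\{\pm1\}^d$, and set $\mathsf m=\pi\otimes\nu$. We write $\|\cdot\|$ for the norm of $L^2(\mathsf m)$ and $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The operator $R_i$ changes the sign of $v_i$ in the argument of a function, and $\Delta_ig=R_ig-g$.

Fix a refreshment rate $\lambda>0$. The ZZP $(X_t,V_t)$ moves with velocity $V_t$ and flips $v_i$ at rate $\lambda_i(x,v)=\lambda+(v_ix_i)_+$. With $\lambda_i^*=R_i\lambda_i$, its generator and the adjoint in $L^2(\mathsf m)$ are $L=\sum_iL_i$ and $L^*=\sum_iL_i^*$, where

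$$L_i=v_i\partial_i+\lambda_i\Delta_i,\qquad L_i^*=-v_i\partial_i+\lambda_i^*\Delta_i .$$

The associated Markov semigroups $P_t$ and $P_t^*$ are conjugate under $v\mapsto-v$. Both leave $\mathsf m$ invariant and converge to it in total variation from every initial state (Bierkens, Roberts and Zitt, 2019).

We start the ZZP from $\mu_\star\otimes\nu$ and assume the following.

**H1.** The density $f_0=\mathrm d\mu_\star/\mathrm d\pi$ is continuous and positive.

The law of $(X_t,V_t)$ is $f_t\mathsf m$, where $f_t=P_t^*f_0$. Since the speed is bounded, $f_t$ and $1/f_t$ are locally bounded in $(t,x)$. We write $\mathbb E_t[g]=\int gf_t\,\mathrm d\mathsf m$.

Call a family $s=(s_i(t,x,v))_{i\le d}$ of positive measurable functions *admissible* if all $s_i$ and $1/s_i$ are locally bounded. The *backward process with ratios $s$* is the process $(Y_\tau)_{\tau\in[0,T]}$ whose position moves with velocity $-v$, and which at time $\tau=T-t$ flips $v_i$ at rate $\lambda_i^*s_i(t,\cdot)$. Bounded speed makes it non-explosive. Its *output* is the law of its final position when $Y_0\sim\mathsf m$.

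The time reversal of the ZZP has ratios

$$r_i=R_if_t/f_t$$

(Bertazzi et al., 2024, Section 2.2). Started from $f_T\mathsf m$, it has law $f_t\mathsf m$ at time $T-t$. Under H1 this can be seen directly, by tilting the stationary backward process with ratios $1$ by the positive martingale $f_{T-\tau}(Y_\tau)$.

### 2.2 Factorised backward rates

The factorised model has two outputs $s_{i,\pm}(t,x)$ per coordinate, one for each value of $v_i$. Put $G_\pm=(1+s_{i,\pm})^{-1}$. Given $X_t=x$, the $i$-th term of its training loss is

$$G_+^2+G_-^2-2p_t(v_i=1\mid x)\,G_+-2p_t(v_i=-1\mid x)\,G_- .$$

Perfect training therefore gives the admissible ratios

$$\bar r_i(t,x,v)=\frac{p_t(-v_i\mid x)}{p_t(v_i\mid x)} .$$

We denote by $\hat\mu_T$ the output of the backward process with ratios $\bar r$. If $\mu_\star$ is a product measure, then $\bar r=r$ and $\hat\mu_T\to\mu_\star$ as $T\to\infty$.

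### 2.3 The output near the base distribution

Let $\mathcal U$ be the set of continuous $u:\mathbb R^d\to[-1,1]$ with $\pi(u)=0$. For $u\in\mathcal U$ and $\epsilon\in(0,1/2]$, take the data distribution $\mu_\epsilon=(1+\epsilon u)\pi$, and let $\hat\mu_{\epsilon,T}$ be the output of the factorised model. Expand $u_t=P_t^*u$ in the velocity:

$$u_t(x,v)=\sum_{J\subset\{1,\dots,d\}}u_t^J(x)\prod_{j\in J}v_j .$$

With $\gamma_i(x)=\lambda+|x_i|/2$, define for $u,w\in\mathcal U$ and $T\in(0,\infty]$

$$B_T(u,w)=4\sum_{i=1}^d\int_0^T\!\!\int\gamma_i\,u_t^{\{i\}}w_t^{\{i\}}\,\mathrm d\pi\,\mathrm dt .$$

The data satisfy $\mu_\epsilon(w)=\epsilon\,\pi(uw)$. The next result shows that the model replaces $\pi(uw)$ by $B_T(u,w)$.

**Theorem 1.** *Let $\lambda>0$ and $u,w\in\mathcal U$.*

*(1) (First order response.) As $\epsilon\to0$,*

$$\sup_{T>0}\big|\hat\mu_{\epsilon,T}(w)-\epsilon B_T(u,w)\big|=o(\epsilon).$$

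*(2) (Every interaction is damped.) We have $0\le B_T(u,u)\le B_\infty(u,u)\le\|u\|^2$. The last inequality is an equality if and only if $u$ is a sum of functions of one coordinate each.*

*(3) (Fine features.) Fix $n\le d$ and $R>0$. Suppose that $u$ is a function of $(x_1,\dots,x_n)$ that vanishes outside an axis-parallel cube of side $\delta$ contained in $[-R,R]^n$. Then, uniformly over such $u$,*

$$B_\infty(u,u)=\big(2^{1-n}+o(1)\big)\|u\|^2\qquad\text{as }\delta\to0 .$$

The proof is given in Appendix C.2. The mechanism behind (3) is that the ZZP splits a narrow feature into $2^n$ copies with disjoint supports, one for each velocity. All the coefficients $u_t^J$ then have the same size. Of the $2^{n-1}$ coefficients that enter the $i$-th backward rate, the factorised model keeps one.

The bias also accumulates over coordinates.

**Corollary 1.** *For every $\lambda>0$ there is $c_\lambda>0$ such that the following holds. For every even $d$ there is a law $\mu_\star\propto\mathrm e^{-U}$, with $U$ smooth and $\frac12\mathrm I_d\preceq\nabla^2U\preceq2\,\mathrm I_d$, for which*

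$$\inf_{T>0}\mathrm{TV}(\mu_\star,\hat\mu_T)\ge1-2\mathrm e^{-c_\lambda d}.$$

This is proved in Appendix C.3.

## 3 Sharp error bounds in total variation distance

We now consider general data. The relative Fisher information is

$$I(\mu_\star|\pi)=4\int|\nabla\sqrt{f_0}|^2\,\mathrm d\pi ,$$

taken to be infinite if $\sqrt{f_0}\notin H^1(\pi)$.

**Theorem 2.** *Assume H1 and $\lambda\ge1$. For every $T>0$, the output $\hat\mu_T^s$ of the backward process with admissible ratios $s$ satisfies*

$$\mathrm{TV}(\mu_\star,\hat\mu_T^s)\le\mathrm{TV}(f_T\mathsf m,\mathsf m)+\sqrt2\,\mathcal E(s)+\frac{41}{\lambda}\sqrt{I(\mu_\star|\pi)},\tag{2}$$

*where*

$$\mathcal E(s)^2=\sum_{i=1}^d\int_0^T\mathbb E_t\big[\lambda_i^*(\sqrt{s_i}-\sqrt{\bar r_i})^2\big]\,\mathrm dt .$$

The first term in (2) is the initialisation error, which vanishes as $T\to\infty$. The second compares the network with the ratios $\bar r$ that it is trained to fit, so it vanishes under perfect training. The third is the cost of (1). It comes from the following estimate, which is the main step.

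**Proposition 1.** *Assume H1 and $\lambda\ge1$. Then*

$$\sum_{i=1}^d\int_0^\infty\mathbb E_t\big[\lambda_i^*(\sqrt{r_i}-\sqrt{\bar r_i})^2\big]\,\mathrm dt\le\frac{840}{\lambda^2}\,I(\mu_\star|\pi).\tag{3}$$

Both proofs are in Appendix B. The bound covers all times, although the ZZP has no uniform rate of decay in relative entropy (Monmarché and Wang, 2026). We use instead a Lyapunov functional: the Fisher information in $x_i$, plus the Fisher information with respect to a clock that advances only the $i$-th coordinate. Its dissipation controls how much $r_i$ changes when one other velocity component is flipped. To average over all the other components, one would normally need a Poincaré inequality for $p_t(\cdot\mid x)$, which we do not have. We avoid it by differentiating in time the dual total correlation (Han, 1978) of $V_t$ given $X_t$.

Some ingredients have precedents. Fisher information has been used for velocity jump equations by McKean (1975) and Monmarché (2017), among others. The monotonicity of Fisher information with respect to time appears in Ito and Dechant (2020). Chen and Wang (2026) telescope the dual total correlation along a discrete diffusion.

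The last term of (2) has the optimal order.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $d\ge2$, $\lambda\ge1$ and $I_0>0$, there is $\mu_\star$ satisfying H1 and $I(\mu_\star|\pi)\le I_0$ such that*

$$\inf_{T>0}\mathrm{TV}(\mu_\star,\hat\mu_T)\ge c\min\big(1,\sqrt{I_0}/\lambda\big).$$

The proof is in Appendix C.4. Taking the supremum over data satisfying H1, Theorems 2 and 3 give

$$c\min\Big(1,\frac{\sqrt{I_0}}\lambda\Big)\le\sup_{I(\mu_\star|\pi)\le I_0}\ \limsup_{T\to\infty}\mathrm{TV}(\mu_\star,\hat\mu_T)\le41\min\Big(1,\frac{\sqrt{I_0}}\lambda\Big).$$

**Remark 1 (Smoothed data).** Let $\mu_\star$ be any law on $[-1,1]^d$ convolved with $\mathcal N(0,\sigma^2\mathrm I_d)$, where $0<\sigma\le1$. Then H1 holds and $I(\mu_\star|\pi)\le2d/\sigma^2$. A refreshment rate of order $\sqrt d/(\sigma\delta)$ therefore brings the bias below $\delta$.

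## 4 Discussion and conclusions

The full Zig-Zag model is consistent at every refreshment rate. The factorised model is not, and its worst-case bias is small exactly when $\lambda$ is large compared with the square root of the Fisher information. Large refreshment rates make the ZZP diffusive (Bierkens and Duncan, 2017). In the worst case, the cheaper loss is therefore paid for with the long straight flights that distinguish the ZZP from a diffusion.

The bias comes from the way the network is used. The ratios $\bar r$ determine $\mathbb E[V_t\mid X_t=x]$, and this vector field solves the continuity equation for the position marginals exactly. Kac flows rely on the same principle. This suggests integrating that vector field when $\lambda$ is moderate.

Our results concern continuous time, and the constants are not optimised. The data in Theorem 3 oscillate at scale $1/\lambda$, so the bias may decay faster for a fixed smooth law. We have not determined that rate, or whether an analogue of (2) holds in Kullback–Leibler divergence.

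# Appendix

Appendix A compares two backward processes. Appendix B proves the upper bound. Appendix C treats perturbations of the base distribution and proves the lower bounds.

## A Comparison of backward processes

The following is a version of the Hellinger bound of Kabanov et al. (1986). We include a short proof.

**Lemma 1.** *Let $\mathbb P$ and $\mathbb Q$ be the path laws of backward processes with admissible ratios $s$ and $\tilde s$ and the same initial law. Set*

$$\mathcal H=\mathbb E_{\mathbb P}\int_0^T\sum_i\big[\lambda_i^*(\sqrt{s_i}-\sqrt{\tilde s_i})^2\big](t,Y_{T-t})\,\mathrm dt .$$

*Then every path functional $A$ that is square integrable under both laws satisfies*

$$|\mathbb E_{\mathbb P}A-\mathbb E_{\mathbb Q}A|\le2\sqrt{\mathcal H}\,\big(\mathbb E_{\mathbb P}A^2+\mathbb E_{\mathbb Q}A^2\big)^{1/2}.$$

*In particular, $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{2\mathcal H}$.*

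**Proof.** Both processes are non-explosive and have positive rates, so their laws are equivalent. Put $\alpha_i=\lambda_i^*s_i$ and $y_i=\tilde s_i/s_i$, and let $N_i$ count the flips of $v_i$. By Girsanov's theorem, the density process $Z$ of $\mathbb Q$ with respect to $\mathbb P$ satisfies $Z_0=1$ and

$$\mathrm dZ=Z_-\sum_i(y_i-1)(\mathrm dN_i-\alpha_i\,\mathrm d\tau).$$

The bounded process $1/(1+Z)$ therefore has drift

$$\sum_i\alpha_i\frac{Z^2(y_i-1)^2}{(1+Z)^2(1+Zy_i)}\le\sum_i\alpha_i(\sqrt{y_i}-1)^2,$$

where we used $(1+\sqrt y)^2\le(1+1/Z)(1+Zy)$. Hence $\mathbb E_{\mathbb P}[1/(1+Z_T)]\le\frac12+\mathcal H$. Since $(z-1)^2/(z+1)=z-3+4/(1+z)$, we obtain

$$\mathbb E_{\mathbb P}\frac{(Z_T-1)^2}{Z_T+1}\le4\mathcal H .$$

Apply the Cauchy–Schwarz inequality to $\mathbb E_{\mathbb P}[(Z_T-1)A]$. For the last claim, let $A$ be the indicator of an event minus $\frac12$. $\square$

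## B Proof of Proposition 1 and Theorem 2

We may assume that $I:=I(\mu_\star|\pi)$ is finite.

### B.1 Reduction to the smooth case

Write $\lambda_\pm(x_i)$ for the value of $\lambda_i$ at $v_i=\pm1$. We prove (3) when $f_0$ is smooth, positive and constant outside a compact set, and the rates are replaced by

$$\lambda_\pm(x_i)=\lambda+\tfrac12\Big(\sqrt{x_i^2+\eta^2}\pm x_i\Big),\qquad\eta>0 .$$

These rates satisfy

$$\lambda_\pm\ge\lambda,\qquad\lambda_+-\lambda_-=x_i,\qquad\lambda_+'\ge0\ge\lambda_-',\tag{4}$$

and the formula for $L_i^*$ remains valid. Now $f_t$ solves a linear hyperbolic system with smooth coefficients. It is therefore smooth, bounded above and away from zero, and constant outside a compact set on bounded time intervals. This justifies the differentiations and integrations by parts below.

This case implies the general one. First let $\eta\to0$. The rates change by at most $\eta/2$, so $f_t$ converges uniformly by coupling, and Fatou's lemma gives (3) for the original rates.

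For general $f_0$, choose $\phi_n\in C_c^\infty$ converging to $\sqrt{f_0}$ in $H^1(\pi)$, and let $f_0^n$ be $\phi_n^2+1/n$ normalised. The Fisher informations of these densities have limit superior at most $I$. Also $f_0^n\to f_0$ in $L^1(\pi)$, and $P_t^*$ is a contraction of $L^1(\mathsf m)$. Along a subsequence, $P_t^*f_0^n\to f_t$ for almost every $(t,x,v)$, and Fatou's lemma applies again.

### B.2 Notation and two identities

Fix $i$. We write $'$ for $\partial_i$ and $f$ for $f_t$, and omit the index $i$ on the quantities defined here. A subscript $\pm$ means evaluation at $v_i=\pm1$. Set

$$F=\frac{f_++f_-}2,\qquad a=\frac{f_+}{2F},\qquad b=1-a,\qquad M=a-b .$$

Thus $a=p_t(v_i=1\mid x,v_{-i})$. We write $\bar a,\bar b,\bar M$ for the conditional expectations of $a,b,M$ given $x$ under $\mathbb E_t$. Finally, set

$$\xi=\frac{f'}f,\qquad h=\frac{L_i^*f}f,\qquad W=\frac{|\xi_+-\xi_-|+|h_+-h_-|}2 ,$$

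$$S=\frac M2\Big(\frac{\lambda_+}b+\frac{\lambda_-}a\Big)=\frac{\lambda_+}{2b}-\frac{\lambda_-}{2a}-x_i .$$

The definition of $L_i^*$ gives

$$\lambda_i^*(r_i-1)=h+v_i\xi .\tag{5}$$

Explicitly, $h_+=-\xi_+-\lambda_-M/a$ and $h_-=\xi_-+\lambda_+M/b$. Subtracting gives $\xi_++\xi_-=-2S-(h_+-h_-)$. Since $F'/F=a\xi_++b\xi_-$, we deduce

$$|\xi_\pm+S|\le W,\qquad|F'/F+S|\le W .\tag{6}$$

### B.3 A Lyapunov functional

Define

$$\mathcal I_i(t)=\mathbb E_t[\xi^2+h^2],\qquad\mathcal D_i(t)=\sum_{j\ne i}\mathbb E_t\big[\lambda_j\big((\Delta_j\xi)^2+(\Delta_jh)^2\big)\big].$$

At time $0$ we have $h=-v_i\xi$, so $\sum_i\mathcal I_i(0)=2I$.

**Lemma 2.** *For all $T>0$,*

$$\mathcal I_i(T)+\int_0^T\Big(\mathcal D_i(t)+\lambda\,\mathbb E_t\big[\tfrac32W^2+2M^2\big]\Big)\,\mathrm dt\le\mathcal I_i(0).$$

**Proof.** If $\partial_tg=L^*g+k$ and $\phi=g/f$, then

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int\frac{g^2}f\,\mathrm d\mathsf m&=\mathbb E_t\big[2\phi L\phi-L(\phi^2)\big]+2\int\phi k\,\mathrm d\mathsf m\\&=-\sum_j\mathbb E_t\big[\lambda_j(\Delta_j\phi)^2\big]+2\int\phi k\,\mathrm d\mathsf m .\end{aligned}$$

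The operators $L_j^*$ act on different variables, so they commute. The identity therefore applies to $g=L_i^*f$ with $k=0$. It also applies to $g=f'$ with $k=(\lambda_i^*)'\Delta_if$, in which case

$$2\int\xi k\,\mathrm d\mathsf m=2\,\mathbb E_t\big[M(\lambda_+'\xi_--\lambda_-'\xi_+)\big].$$

By (4), $\lambda_+'\xi_--\lambda_-'\xi_+$ is a convex combination of $\xi_+$ and $\xi_-$. Moreover $MS\ge2\lambda M^2$, because $1/a+1/b\ge4$. By (6), the last display is at most

$$\mathbb E_t\big[-4\lambda M^2+2|M|W\big]\le\mathbb E_t\Big[-2\lambda M^2+\frac{W^2}{2\lambda}\Big].$$

The dissipation terms with $j=i$ satisfy

$$\mathbb E_t\big[\lambda_i\big((\Delta_i\xi)^2+(\Delta_ih)^2\big)\big]\ge2\lambda\,\mathbb E_t[W^2].$$

Add the two identities, use $2\lambda-1/(2\lambda)\ge\frac32\lambda$, and integrate in time. $\square$

### B.4 Evolution of the dual total correlation

Set

$$\Gamma_i=(a-\bar a)^2\Big(\frac{\lambda_+}{b\bar b}+\frac{\lambda_-}{a\bar a}\Big).$$

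**Lemma 3.** $\displaystyle\sum_i\int_0^\infty\mathbb E_t[\Gamma_i]\,\mathrm dt\le8I/\lambda^2$.

**Proof.** Let $\rho=\int f\,\mathrm d\nu$ and $q_i=f/F=2/(1+r_i)$. Define

$$K_i=\mathbb E_t[\log q_i],\qquad K=\mathbb E_t[\log(f/\rho)]\ge0 .$$

The difference $\sum_iK_i-K$ is the dual total correlation of $V_t$ given $X_t$. It vanishes at $t=0$. By conservation of mass, $\frac{\mathrm d}{\mathrm dt}K_i=\mathbb E_t[L\log q_i]$ and $\frac{\mathrm d}{\mathrm dt}K=\mathbb E_t[L\log(f/\rho)]$. Hence

$$\frac{\mathrm d}{\mathrm dt}\Big(\sum_iK_i-K\Big)=\sum_i\Big(\mathbb E_t\big[L_i\log(\rho/F)\big]+\sum_{j\ne i}\mathbb E_t[L_j\log q_i]\Big).\tag{7}$$

*The diagonal terms.* The function $\rho/F$ does not depend on $v_i$, and $\rho'/\rho$ is the conditional expectation of $F'/F$ given $x$. By (6),

$$\begin{aligned}\mathbb E_t\big[L_i\log(\rho/F)\big]&=-\mathbb E_t\big[(M-\bar M)F'/F\big]\\&\ge\mathbb E_t\big[(M-\bar M)S\big]-\mathbb E_t\big[|M-\bar M|W\big].\end{aligned}$$

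Let $\bar S=\lambda_+/(2\bar b)-\lambda_-/(2\bar a)-x_i$. This is a function of $x$, and $(M-\bar M)(S-\bar S)=\Gamma_i$. The first term on the right therefore equals $\mathbb E_t[\Gamma_i]$.

Next, $1/(b\bar b)+1/(a\bar a)\ge2(ab\bar a\bar b)^{-1/2}\ge8$, so $\Gamma_i\ge2\lambda(M-\bar M)^2$. This gives $|M-\bar M|W\le\Gamma_i/2+W^2/(4\lambda)$, and hence

$$\mathbb E_t\big[L_i\log(\rho/F)\big]\ge\frac12\mathbb E_t[\Gamma_i]-\frac1{4\lambda}\mathbb E_t[W^2].\tag{8}$$

*The off-diagonal terms.* Let $j\ne i$. Neither $F$ nor the coefficients of $L_j$ depend on $v_i$, and the average of $q_i$ over $v_i$ is $1$. Thus

$$\mathbb E_t[L_jq_i/q_i]=\int F\,L_jq_i\,\mathrm d\mathsf m=0 .$$

Subtracting this identity, we find

$$\mathbb E_t[L_j\log q_i]=-\mathbb E_t\big[\lambda_j(z-1-\log z)\big],\qquad z=\frac{R_jq_i}{q_i}=\frac{1+r_i}{1+R_jr_i}.$$

We have

$$z-1-\log z\le\frac{(z-1)^2}z\le(\Delta_jr_i)^2\le\frac2{\lambda^2}\big((\Delta_jh)^2+(\Delta_j\xi)^2\big),$$

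where the last step uses (5). Consequently

$$\sum_{j\ne i}\mathbb E_t[L_j\log q_i]\ge-\frac2{\lambda^2}\mathcal D_i(t).\tag{9}$$

*The terminal value.* Using $\log z\le z-1$ and then (5),

$$K_i\le\mathbb E_t[M^2]\le\frac14\mathbb E_t\Big[\frac{M^2}a+\frac{M^2}b\Big]=\frac14\mathbb E_t\big[(r_i-1)^2\big]\le\frac{\mathcal I_i(t)}{2\lambda^2}.$$

Integrate (7) over $[0,T]$ and use (8), (9) and $K\ge0$. This yields

$$\frac12\sum_i\int_0^T\mathbb E_t[\Gamma_i]\,\mathrm dt\le\frac1{\lambda^2}\sum_i\Big(\frac12\mathcal I_i(T)+\int_0^T\Big(2\mathcal D_i(t)+\frac\lambda4\mathbb E_t[W^2]\Big)\mathrm dt\Big).$$

By Lemma 2, the right-hand side is at most $2\lambda^{-2}\sum_i\mathcal I_i(0)=4I/\lambda^2$. $\square$

### B.5 Unbalanced rates

When $|x_i|$ is much larger than $\lambda$, the rates $\lambda_+$ and $\lambda_-$ are not comparable. There is then a range of values of $a$ in which $\Gamma_i$ does not control the error. We show that the process spends little time in that range. Define

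$$\chi_+=\min\Big\{1,\ \Big(\log_2\frac{\lambda_+a}{\lambda_-b}-1\Big)_+,\ \Big(\log_2\frac ba-1\Big)_+\Big\},$$

and define $\chi_-$ by exchanging $(a,\lambda_+)$ with $(b,\lambda_-)$.

**Lemma 4.** $\displaystyle\sum_i\int_0^\infty\mathbb E_t\big[\lambda_+\chi_+^2+\lambda_-\chi_-^2\big]\,\mathrm dt\le2368\,I/\lambda^2$.

**Proof.** The function $\chi_+$ is Lipschitz in $x$ and compactly supported. We have $|(\log(a/b))'|=|\xi_+-\xi_-|\le2W$. By (4), $|(\log(\lambda_+/\lambda_-))'|\le1/\lambda\le1$. Hence $|\chi_+'|\le\frac32(2W+1)$ almost everywhere.

On $\{\chi_+>0\}$ we have $M<-1/3$ and

$$S+x_i=\frac{\lambda_+}{2b}\Big(1-\frac{\lambda_-b}{\lambda_+a}\Big)\ge\frac{\lambda_+}4 .$$

Gaussian integration by parts gives $\mathbb E_t[\chi_+^2(x_i-F'/F)]=2\,\mathbb E_t[\chi_+\chi_+']$. Together with (6), this yields

$$\frac14\mathbb E_t[\lambda_+\chi_+^2]\le\mathbb E_t\big[\chi_+(7W+3)\big]\le\mathbb E_t\big[\chi_+(7W+9|M|)\big].$$

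By the Cauchy–Schwarz inequality and $\lambda_+\ge\lambda$,

$$\mathbb E_t[\lambda_+\chi_+^2]\le\frac{16}\lambda\,\mathbb E_t\big[(7W+9|M|)^2\,\mathbf 1_{M<0}\big].$$

On $\{\chi_->0\}$ we have $M>1/3$ and $S+x_i\le-\lambda_-/4$. The same argument bounds $\mathbb E_t[\lambda_-\chi_-^2]$, with $\mathbf 1_{M>0}$ in place of $\mathbf 1_{M<0}$.

Finally, $(7W+9|M|)^2\le74(\frac32W^2+2M^2)$. Lemma 2 gives the claim, with constant $16\cdot74\cdot2=2368$. $\square$

### B.6 Proof of Proposition 1

Averaging over $v_i$ gives $\mathbb E_t[\lambda_i^*(\sqrt{r_i}-\sqrt{\bar r_i})^2]=\mathbb E_t[H_++H_-]$. Here

$$H_+=\lambda_+b\Big(\sqrt{a/b}-\sqrt{\bar a/\bar b}\Big)^2=\frac{\lambda_+(a-\bar a)^2}{\bar b\,\big(\sqrt{a\bar b}+\sqrt{\bar ab}\big)^2},$$

and $H_-$ is obtained by exchanging $(a,\bar a,\lambda_+)$ with $(b,\bar b,\lambda_-)$. Since $a\bar b+\bar ab\ge b(a\bar b+\bar a)=b(1-b\bar b)\ge b\max(a,\bar a)$, we have

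$$H_+\le\frac{\lambda_+(a-\bar a)^2}{b\bar b\,\max(a,\bar a)} .$$

There are three cases.

- If $\max(a,\bar a)\ge1/5$, then $H_+\le5\Gamma_i$.
- Suppose $\max(a,\bar a)<1/5$ and $\lambda_+\min(a,\bar a)\le4\lambda_-$. Then $b\bar b\ge16/25$ and $\lambda_+/\max(a,\bar a)\le4\lambda_-/(a\bar a)$. Thus $H_+\le\frac{25}4\Gamma_i$.
- Suppose $\max(a,\bar a)<1/5$ and $\lambda_+\min(a,\bar a)>4\lambda_-$. Then $\chi_+=1$ and $H_+\le\frac{25}{16}\lambda_+\max(a,\bar a)\le\frac5{16}\lambda_+$.

In every case $H_+\le\frac{25}4\Gamma_i+\frac5{16}\lambda_+\chi_+^2$, and symmetrically $H_-\le\frac{25}4\Gamma_i+\frac5{16}\lambda_-\chi_-^2$. By Lemmas 3 and 4, the left-hand side of (3) is at most

$$\Big(\frac{25}2\cdot8+\frac5{16}\cdot2368\Big)\frac I{\lambda^2}=\frac{840\,I}{\lambda^2}.\qquad\square$$

### B.7 Proof of Theorem 2

Changing the initial law of the process with ratios $s$ from $\mathsf m$ to $f_T\mathsf m$ changes its final law by at most $\mathrm{TV}(f_T\mathsf m,\mathsf m)$. Apply Lemma 1 with $\mathbb Q$ the law of the resulting process and $\mathbb P$ the law of the exact time reversal.

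Under $\mathbb P$, the state $Y_{T-t}$ has law $f_t\mathsf m$, and the final position has law $\mu_\star$. By Minkowski's inequality and Proposition 1,

$$\sqrt{\mathcal H}\le\mathcal E(s)+\sqrt{840\,I}/\lambda .$$

Since $\sqrt{1680}<41$, this proves (2). $\square$

## C Perturbations of the base distribution

### C.1 Preliminaries

Let $w$ be a bounded function of $x$ and $w_t=P_t^*w$. Conditioning on the first flip shows that $t\mapsto w_t(x+tv,v)$ is locally Lipschitz, with derivative $\sum_i\lambda_i^*\Delta_iw_t$ evaluated at $(x+tv,v)$. Along a backward process with ratios $s$, the process $w_{T-\tau}(Y_\tau)$ and its square therefore have drifts

$$\sum_i\lambda_i^*(s_i-1)\Delta_iw_t\quad\text{and}\quad\sum_i\lambda_i^*\big[(\Delta_iw_t)^2+(s_i-1)\Delta_i(w_t^2)\big],\tag{10}$$

with $t=T-\tau$. Below, the ratios are bounded and $Y_0\sim\mathsf m$, so the compensated processes are martingales.

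Take $s=1$ and $w=u$ in the second formula. Since $(\Delta_iu_t)^2$ does not depend on $v_i$, and $\lambda_i^*$ averages over $v_i$ to $\gamma_i$, we get

$$\|u\|^2-\|u_T\|^2=4\sum_i\sum_{J\ni i}\int_0^T\!\!\int\gamma_i\,(u_t^J)^2\,\mathrm d\pi\,\mathrm dt .\tag{11}$$

For $u\in\mathcal U$, ergodicity gives $\|u_T\|\to0$. Hence

$$\|u\|^2-B_\infty(u,u)=4\sum_{|J|\ge2}\sum_{i\in J}\int_0^\infty\!\!\int\gamma_i\,(u_t^J)^2\,\mathrm d\pi\,\mathrm dt .\tag{12}$$

For the data $\mu_\epsilon$, set $\bar u_i=u_t^\emptyset+v_iu_t^{\{i\}}$. This is the average of $u_t$ over $v_{-i}$, so it lies in $[-1,1]$. Then

$$\bar r_i-1=\frac{\epsilon\,\Delta_i\bar u_i}{1+\epsilon\bar u_i},\qquad(\sqrt{\bar r_i}-1)^2\le\frac{\epsilon^2(\Delta_i\bar u_i)^2}{4(1-\epsilon)^2}\le\epsilon^2(\Delta_i\bar u_i)^2 .\tag{13}$$

Let $\mathbf P_\epsilon$ be the path law of the factorised backward process started from $\mathsf m$, with expectation $\mathbf E_\epsilon$. The process is stationary under $\mathbf P_0$. By (13), Lemma 1 applies to $\mathbb P=\mathbf P_0$ and $\mathbb Q=\mathbf P_\epsilon$ with

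$$\mathcal H\le\epsilon^2B_T(u,u)\le\epsilon^2 .\tag{14}$$

For $w\in\mathcal U$, the first formula of (10) gives

$$\hat\mu_{\epsilon,T}(w)=\epsilon\,\mathbf E_\epsilon[A_\epsilon],\qquad A_\epsilon=\int_0^T\sum_i\Big[\lambda_i^*\,\frac{\Delta_i\bar u_i\,\Delta_iw_t}{1+\epsilon\bar u_i}\Big](Y_{T-t})\,\mathrm dt .\tag{15}$$

By stationarity and orthogonality of the monomials in $v$, we have $\mathbf E_0[A_0]=B_T(u,w)$.

### C.2 Proof of Theorem 1

**Part (1).** Fix $T_0$ and first let $T\le T_0$. Bounded speed gives

$$|A_0|\le C(1+|Y_0|),\qquad|A_\epsilon-A_0|\le C\epsilon(1+|Y_0|),$$

with $C$ depending on $T_0$, $\lambda$ and $d$. The state $Y_0$ has law $\mathsf m$ under both $\mathbf P_0$ and $\mathbf P_\epsilon$. Lemma 1, (14) and (15) therefore give $\hat\mu_{\epsilon,T}(w)=\epsilon B_T(u,w)+O(\epsilon^2)$, uniformly in $T\le T_0$.

Now let $T>T_0$, and put $\theta=B_\infty(u,u)-B_{T_0}(u,u)$. Apply Lemma 1 and (13) on the backward time interval $[0,T-T_0]$. Under $\mathbf P_\epsilon$, the law of $Y_{T-T_0}$ is then within $\epsilon\sqrt{2\theta}$ of $\mathsf m$ in total variation. By the Markov property,

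$$\mathrm{TV}(\hat\mu_{\epsilon,T},\hat\mu_{\epsilon,T_0})\le\epsilon\sqrt{2\theta}.$$

The Cauchy–Schwarz inequality also gives $|B_T(u,w)-B_{T_0}(u,w)|\le\sqrt\theta$. Since $\theta\to0$ as $T_0\to\infty$, the claim follows.

**Part (2).** The inequalities follow from the definition of $B_T$ and (12). Suppose that $u$ is additive. The coordinates evolve independently, so $u_t^J=0$ whenever $|J|\ge2$, and equality holds.

Conversely, suppose that equality holds, and let $i\ne j$. Then $u_t^{\{i,j\}}=0$ for almost every $(t,x)$. Let $\varphi(x)=\prod_l\varphi_l(x_l)$ with $\varphi_l\in C_c^\infty(\mathbb R)$. For almost every $t$,

$$0=\int u_t\,v_iv_j\varphi\,\mathrm d\mathsf m=\int u\,P_t(v_iv_j\varphi)\,\mathrm d\mathsf m .$$

The function $P_t(v_iv_j\varphi)$ is a product over coordinates. As $t\to0$, we have the bounded pointwise limits

$$\int P_t\varphi_l\,\mathrm d\nu\to\varphi_l,\qquad\frac1t\int P_t(v_l\varphi_l)\,\mathrm d\nu\to\int L_l(v_l\varphi_l)\,\mathrm d\nu=\varphi_l'-x_l\varphi_l .$$

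Divide by $t^2$ and pass to the limit. This gives

$$\int u\,\partial_i\partial_j\big(\varphi\,\mathrm e^{-|x|^2/2}\big)\,\mathrm dx=0 .$$

Hence $\partial_i\partial_ju=0$ in the sense of distributions for all $i\ne j$, so $u$ is additive.

**Part (3).** The remaining coordinates play no role, so assume $n=d$. Let $\mathsf C=\prod_i\mathsf C_i$ be the cube, and fix $T$. Let $\Lambda$ bound the rates on $[-R-2T,R+2T]^d$. For $t\le T$, the function $u_t$ vanishes outside $[-R-T,R+T]^d$. Start the process with generator $L^*$ at $(x,v)$, with $x$ in this last set, and call its position $\tilde X$. We claim that

$$\mathbb P(\tilde X_t\in\mathsf C\text{ and some flip occurs before }t)\le d\Lambda\delta .\tag{16}$$

Fix $i$ and $\sigma\in\{\pm1\}$, and set $\zeta(\tau)=\tilde X_{\tau,i}+\sigma(t-\tau)$. Suppose that $\tilde X_t\in\mathsf C$, and that the last flip of coordinate $i$ before $t$ occurs at time $\tau$ and turns its direction of motion from $-\sigma$ to $\sigma$. Then $\zeta(\tau)\in\mathsf C_i$.

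The function $\zeta$ is monotone, and it has speed $2$ whenever the direction of motion is $-\sigma$. So the times at which the direction is $-\sigma$ and $\zeta\in\mathsf C_i$ have total length at most $\delta/2$. The expected number of flips of coordinate $i$ at such times is at most $\Lambda\delta/2$. Summing over $i$ and $\sigma$ proves (16).

Let

$$z_t(x,v)=u(x-tv)\,\mathbb P_{(x,v)}(\text{no flip before }t)$$

be the contribution to $u_t$ of paths without flips. By the Cauchy–Schwarz inequality and (16), $(u_t-z_t)^2\le d\Lambda\delta\,P_t^*(u^2)$. Also $z_t^2\le\mathrm e^{-\lambda t}P_t^*(u^2)$. Integrating,

$$\|u_t-z_t\|^2\le d\Lambda\delta\,\|u\|^2,\qquad\|z_t\|^2\le\mathrm e^{-\lambda t}\|u\|^2 .\tag{17}$$

For $t>\delta$, the cubes $\mathsf C+tv$ are disjoint for distinct $v$. At each $x$, the function $z_t(x,\cdot)$ is thus nonzero for at most one velocity, and $(z_t^J(x))^2$ does not depend on $J$.

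Replace $u_t$ by $z_t$ in the definition of $B_T$ and on the right of (11), and discard the times $t\le\delta$. By (17), the resulting errors are at most $C\sqrt\delta\,\|u\|^2$, with $C$ independent of $u$ and $\delta\le1$. Exactly $2^{d-1}$ sets $J$ contain a given index $i$. Therefore

$$\big|B_T(u,u)-2^{1-d}\big(\|u\|^2-\|u_T\|^2\big)\big|\le2C\sqrt\delta\,\|u\|^2 .$$

By (11) and (17),

$$0\le B_\infty(u,u)-B_T(u,u)\le\|u_T\|^2\le2(\mathrm e^{-\lambda T}+d\Lambda\delta)\|u\|^2 .$$

Let $\delta\to0$ and then $T\to\infty$. $\square$

### C.3 Proof of Corollary 1

In dimension two, take a nonzero $u\in\mathcal U\cap C_c^\infty(\mathbb R^2)$. Such a function is not additive. By parts (1) and (2) of Theorem 1, for every small enough $\epsilon$ there is $\kappa>0$ with

$$\mu_\epsilon(u)-\hat\mu_{\epsilon,T}(u)\ge\kappa\qquad\text{for all }T>0 .$$

Fix such an $\epsilon$, small enough that $|x|^2/2-\log(1+\epsilon u)$ satisfies the Hessian bounds.

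Let $\mu_\star=\mu_\epsilon^{\otimes d/2}$. The factorised backward process splits into independent blocks, so $\hat\mu_T=\hat\mu_{\epsilon,T}^{\otimes d/2}$. Consider the event that the average of $u$ over the blocks exceeds $\mu_\epsilon(u)-\kappa/2$. By Hoeffding's inequality, it has probability at least $1-\mathrm e^{-d\kappa^2/16}$ under $\mu_\star$ and at most $\mathrm e^{-d\kappa^2/16}$ under $\hat\mu_T$. $\square$

### C.4 Proof of Theorem 3

Let $k=150\lambda$, $y(x)=\sin kx$ and $u(x)=y(x_1)y(x_2)\in\mathcal U$. Write the one-dimensional evolution of $y$ as $y_t(x,v)=\alpha_t(x)+v\beta_t(x)$, and put $y_t^i=y_t(x_i,v_i)$. Then $u_t=y_t^1y_t^2$ and $u_t^{\{1,2\}}(x)=\beta_t(x_1)\beta_t(x_2)$.

*The first order defect.* For $t\le1$, the probability of a flip before time $t$ from position $x\in\mathbb R$ is at most $t(\lambda+|x|+1)$. Hence

$$|y_t(x,v)-\sin k(x-tv)|\le2t(\lambda+|x|+1),$$

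and so $\|\beta_t+\sin(kt)\cos(k\,\cdot)\|\le6\lambda t$. Since $\|\cos(k\,\cdot)\|^2\ge\frac12$, for $t\in[1/k,2/k]$ we have

$$\|\beta_t\|\ge\frac{\sin1}{\sqrt2}-\frac{12}{150}\ge\frac12 .$$

By (12), for every $T$,

$$\|u\|^2-B_T(u,u)\ge8\lambda\int_{1/k}^{2/k}\|\beta_t\|^4\,\mathrm dt\ge\frac1{300}.\tag{18}$$

*The remainder.* We need a bound that is uniform in both $\lambda$ and $T$. Let $0\le\epsilon\le1/5$, take $w=u$ in (15), and set

$$Q=\int_0^T\sum_{i=1}^2\big[\lambda_i^*(\Delta_iy_t^i)^2\big](Y_{T-t})\,\mathrm dt .$$

For $i\le2$, both $|\Delta_i\bar u_i|$ and $|\Delta_iu_t|$ are at most $|\Delta_iy_t^i|$. For $i>2$ they vanish. It follows that $|A_0|\le Q$ and $|A_\epsilon-A_0|\le2\epsilon Q$.

For $i\le2$, (13) gives $|\bar r_i-1|\le\frac14|\Delta_iy_t^i|$, and $|\Delta_i((y_t^i)^2)|\le2|\Delta_iy_t^i|$. By (10), under $\mathbf P_\epsilon$ the process $(y^i_{T-\tau})^2(Y_\tau)$ therefore has drift at least $\frac12\lambda_i^*(\Delta_iy_t^i)^2$. This process takes values in $[0,1]$. So, given the past at any time, the part of $Q$ still to be accumulated has conditional expectation at most $4$. Consequently

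$$\mathbf E_\epsilon[Q]\le4,\qquad\mathbf E_\epsilon[Q^2]\le2\cdot4\cdot\mathbf E_\epsilon[Q]\le32 .$$

These bounds include the case $\epsilon=0$. Lemma 1 and (14) now give

$$\big|\mathbf E_\epsilon[A_\epsilon]-B_T(u,u)\big|\le8\epsilon+2\epsilon\sqrt{64}=24\epsilon .\tag{19}$$

*Conclusion.* Take $\mu_\star=\mu_\epsilon$ with

$$\epsilon=\min\Big(\frac1{14400},\ \frac{\sqrt{I_0}}{300\lambda}\Big).$$

Since $|\nabla u|\le k$, we have $I(\mu_\star|\pi)\le\epsilon^2k^2/(1-\epsilon)\le I_0$. By (15), (18) and (19), for every $T>0$,

$$2\,\mathrm{TV}(\mu_\star,\hat\mu_T)\ge\mu_\epsilon(u)-\hat\mu_{\epsilon,T}(u)\ge\epsilon\Big(\frac1{300}-24\epsilon\Big)\ge\frac\epsilon{600}.\qquad\square$$
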